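\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\eapp}{\epsilon_{\rm app}}
\DeclareMathOperator{\lse}{lse}

\title{One Policy Improvement Inequality Suffices: A Short Convergence Proof for Offline Maximum Likelihood Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline maximum likelihood inverse reinforcement learning (Offline ML-IRL) fits a reward to demonstrations inside an estimated world model. It alternates one inexact soft policy iteration step with one stochastic gradient step. Zeng, Li, Garcia and Hong proved that over $K$ iterations the average policy error and the average squared gradient are $\cO(K^{-1/2})+\cO(\eapp)$, where $\eapp$ is the policy evaluation error. We give a short, self-contained proof of this theorem. A single inequality for one policy step controls the policy error, the curvature of the objective and the bias of the gradient estimator. We never differentiate the Bellman equation or compare visitation measures. The proof also removes the ergodicity assumption and improves the error term in the gradient bound to $\cO(\min\{\eapp,\eapp^2\})$.
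\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) seeks a reward function that explains the behavior of an expert. Evaluating a candidate reward requires solving a control problem, so a direct implementation has two nested loops. Single-loop methods \cite{online,structural} avoid this cost by improving the policy only once per reward update. Zeng, Li, Garcia and Hong \cite{source} brought this approach to the offline setting, where a learned world model replaces the environment. Their main convergence theorem \cite[Theorem 2]{source} allows nonlinear rewards and inexact policy evaluation.

The proof of that theorem rests on seven lemmas, three of them imported from other papers. A contraction argument handles the policies. The reward parameters receive a separate treatment: one differentiates the soft Bellman equation, then uses a perturbation bound for visitation measures of ergodic chains to show that the gradient is Lipschitz, and uses it again to bound the bias of the estimator. We show that this separate treatment can be dispensed with. Appendix \ref{app:related} discusses earlier work and the origin of each of our tools.

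{\bf Our Contributions.} Our starting point is that the optimal policy for one reward is the output of an \emph{inexact policy iteration step} for any nearby reward. Suppose the loss in such a step is bounded by the \emph{square} of the evaluation error. Then the inequality that tracks the policies also places a parabola below the objective. Freezing the current policy places another parabola above it, and comparing the two bounds the bias. This has the following consequences.

$\bullet$ We prove the convergence theorem (Theorem \ref{thm:main}) from one inequality (Lemma \ref{lem:step}) and one consequence of it (Lemma \ref{lem:ascent}). Appendices \ref{app:aux}--\ref{app:main} contain the entire argument. Apart from calculus and the contraction principle, it uses only Hoeffding's lemma.

$\bullet$ The resulting statement is stronger. It needs no ergodicity, and the factor $\sqrt{|\cS||\cA|}$ in the constants of \cite{source} disappears. The policy bound holds on every sample path. The gradient bound is quadratic in small $\eapp$, and this order is sharp.

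$\bullet$ For completeness, we also give short proofs of the statistical and optimality guarantees of \cite{source} (Theorems \ref{thm:stat} and \ref{thm:opt}). Neither is used for Theorem \ref{thm:main}. Our three theorems carry the same numbers as their counterparts in \cite{source}.

\section{Preliminaries and problem formulation}

{\bf Markov decision process.} As in the proofs of \cite{source}, the state space $\cS$ and the action space $\cA$ are finite. We are given a discount factor $\gamma\in(0,1)$, an initial distribution $\eta$, true dynamics $P$, a world model $\hP$, a penalty $U(s,a)$ and an expert policy $\pi^{\rm E}$. The reward $r_\theta=r(\cdot,\cdot;\theta)$ has parameter $\theta\in\R^d$. We write $\tau\sim(\eta,\pi,P)$ for a trajectory $(s_t,a_t)_{t\ge0}$ generated by $\eta$, $\pi$ and $P$, and we put $(\hP V)(s,a):=\sum_{s'}\hP(s'|s,a)V(s')$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the Euclidean norm.

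{\bf Soft value functions.} For $x\in\R^{\cA}$, let $\lse(x):=\log\sum_a e^{x_a}$ and $\sigma(x):=\exp(x-\lse(x))$. We apply both maps state by state to functions on $\cS\times\cA$. Let $\cH$ denote entropy. Every distribution $p$ on $\cA$ satisfies
\begin{equation}\label{eq:gibbs}
\lse(x)-\langle p,x\rangle-\cH(p)=D_{\rm KL}\big(p\,\|\,\sigma(x)\big)\ge0 .
\end{equation}
The soft value function and soft Q-function of a policy $\pi$ are
\[
V^\pi_\theta(s):=\E_{\pi,\hP}\Big[\sum_{t\ge0}\gamma^t\big((r_\theta+U)(s_t,a_t)+\cH(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big],
\qquad Q^\pi_\theta:=r_\theta+U+\gamma\hP V^\pi_\theta .
\]
The Bellman operators are
\[
(T^\pi_\theta V)(s):=\sum_a\pi(a|s)(r_\theta+U+\gamma\hP V)(s,a)+\cH(\pi(\cdot|s)),
\qquad T_\theta V:=\lse(r_\theta+U+\gamma\hP V).
\]
Each is monotone and satisfies $T(V+c)=TV+\gamma c$ for constants $c$, so each is a $\gamma$-contraction in $\|\cdot\|_\infty$. The fixed point of $T^\pi_\theta$ is $V^\pi_\theta$. Let $V_\theta$ be the fixed point of $T_\theta$, and set
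\begin{equation}\label{eq:optimal}
Q_\theta:=r_\theta+U+\gamma\hP V_\theta,\qquad \pi_\theta:=\sigma(Q_\theta)=\exp(Q_\theta-V_\theta).
\end{equation}
By \eqref{eq:gibbs}, $T^\pi_\theta V_\theta\le V_\theta$, with equality for $\pi=\pi_\theta$. Iterating gives $V^\pi_\theta\le V_\theta=V^{\pi_\theta}_\theta$, so $\pi_\theta$ is the optimal policy. We measure the quality of a policy by its \emph{value gap}
\[
D(\theta,\pi):=\|V_\theta-V^\pi_\theta\|_\infty .
\]

{\bf Problem formulation.} The likelihood objective of \cite{source} and its surrogate are
\begin{align*}
L(\theta)&:=\E_{\tau\sim(\eta,\pi^{\rm E},P)}\Big[\sum_{t\ge0}\gamma^t\log\pi_\theta(a_t|s_t)\Big],\qquad \hL(\theta):=F(\theta,\pi_\theta),\quad\text{where}\\
F(\theta,\pi)&:=\E_{\tau\sim(\eta,\pi^{\rm E},P)}\Big[\sum_{t\ge0}\gamma^t(r_\theta+U)(s_t,a_t)\Big]-\E_{s\sim\eta}\big[V^\pi_\theta(s)\big].
\end{align*}
The difference $F(\theta,\pi)-\hL(\theta)$ is the $\eta$-average of $V_\theta-V^\pi_\theta$. Hence
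\begin{equation}\label{eq:gap}
F(\theta,\pi)-D(\theta,\pi)\le\hL(\theta)\le F(\theta,\pi)\qquad\text{for all }\theta,\pi .
\end{equation}

\section{The world model and statistical guarantee}

We first recall why $\hL$ is a good substitute for $L$. Let $\Omega$ be the set of state-action pairs that the expert visits with positive probability, and let $\cS^{\rm E}$ be the corresponding set of states.

\begin{assumption}[Bounded Reward]\label{as:bounded}
There are constants $C_r,C_u>0$ with $\|r_\theta\|_\infty\le C_r$ for all $\theta$ and $\|U\|_\infty\le C_u$.
\end{assumption}

A nonzero linear reward is not bounded on all of $\R^d$. To cover that case too, fix $C_r>0$ and $C_u\ge\|U\|_\infty$, and define
\[
\Theta:=\{\theta:\|r_\theta\|_\infty\le C_r\},\qquad C_v:=\frac{C_r+C_u+\log|\cA|}{1-\gamma}.
\]
Under Assumption \ref{as:bounded} we have $\Theta=\R^d$. The next result is proved in Appendix \ref{app:stat}.

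\begin{theorem}[Statistical Guarantee]\label{thm:stat}
Let $\varepsilon>0$, $\delta\in(0,1)$, $\ell:=\log(|\Omega|/\delta)$ and $c:=1+\ell^{-1/2}$. For each $(s,a)\in\Omega$, let $\hP(\cdot|s,a)$ be the empirical distribution of at least $N$ independent draws from $P(\cdot|s,a)$, where
\[
N\ge\frac{4\gamma^2C_v^2c^2|\cS^{\rm E}|\,\ell}{(1-\gamma)^2\varepsilon^2}.
\]
Then, with probability greater than $1-\delta$, every maximizer $\hat\theta$ of $\hL$ over $\Theta$ satisfies $L(\theta)-L(\hat\theta)\le\varepsilon$ for all $\theta\in\Theta$.
\end{theorem}

\section{Algorithm design}

We analyze the method of \cite{source} without modification, for an arbitrary fixed $\hP$ and $U$. It is restated as Alg.~\ref{alg}, where $h(\theta;\tau):=\sum_{t\ge0}\gamma^t\nabla_\theta r(s_t,a_t;\theta)$. The trajectories at iteration $k$ have the stated laws conditionally on the history up to and including the choice of $\hQ_k$. We write $\E_k$ for expectation given this history.

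\begin{algorithm}[h]
\caption{Offline ML-IRL \cite{source}}\label{alg}
\begin{algorithmic}
\State {\bf Input:} parameter $\theta_0$, policy $\pi_0$, stepsize $\alpha>0$, tolerance $\eapp\ge0$.
\For{$k=0,\dots,K-1$}
\State {\bf Policy Evaluation:} obtain any $\hQ_k$ with $\|\hQ_k-Q^{\pi_k}_{\theta_k}\|_\infty\le\eapp$
\State {\bf Policy Improvement:} $\pi_{k+1}:=\sigma(\hQ_k)$
\State {\bf Sampling:} draw $\tau^{\rm E}_k\sim(\eta,\pi^{\rm E},P)$ and $\tau^{\rm A}_k\sim(\eta,\pi_{k+1},\hP)$
\State {\bf Reward Update:} $\theta_{k+1}:=\theta_k+\alpha g_k$, where $g_k:=h(\theta_k;\tau^{\rm E}_k)-h(\theta_k;\tau^{\rm A}_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

The difficulty in analyzing Alg.~\ref{alg} is that $g_k$ estimates the gradient of $F(\cdot,\pi_{k+1})$, whereas the theorem concerns the gradient of $\hL$. We connect the two through the value gap, under the smoothness assumption of \cite{source}.

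\begin{assumption}[Lipschitz Reward]\label{as:smooth}
There are constants $L_r,L_g>0$ such that, for every $(s,a)$, the map $\theta\mapsto\nabla_\theta r(s,a;\theta)$ is bounded in norm by $L_r$ and is $L_g$-Lipschitz.
\end{assumption}

We use the notation
\[
L_q:=\frac{L_r}{1-\gamma},\qquad M:=\frac{2L_g+L_q^2}{1-\gamma},\qquad \omega(\xi):=\min\Big\{\frac{\xi^2}{2},\,2\xi\Big\}.
\]
The analysis rests on the following inequality, proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
For every parameter $\theta$, every policy $\pi$ and every function $q$ with $\|q-Q^\pi_\theta\|_\infty\le\xi$,
\[
D\big(\theta,\sigma(q)\big)\le\gamma D(\theta,\pi)+\frac{\omega(\xi)}{1-\gamma}.
\]
\end{lemma}

Applied to the iterates, Lemma \ref{lem:step} shows that the policies keep up with the reward. Applied with $\pi$ optimal, it shows that $\pi_\theta$ loses only $\cO(\|u\|^2)$ when the parameter moves to $\theta+u$. This second use supplies everything we need about the objective; see Appendix \ref{app:ascent}.

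\begin{lemma}\label{lem:ascent}
Under Assumption \ref{as:smooth}, $\hL$ is differentiable, and for all $\theta,u\in\R^d$ and all policies $\pi$,
\begin{subequations}
\begin{align}
\hL(\theta+u)&\ge\hL(\theta)+\langle\nabla\hL(\theta),u\rangle-\tfrac M2\|u\|^2,\label{eq:ascent}\\
\langle\nabla\hL(\theta),\nabla_\theta F(\theta,\pi)\rangle&\ge\tfrac12\|\nabla\hL(\theta)\|^2-2M\,D(\theta,\pi).\label{eq:align}
\end{align}
\end{subequations}
\end{lemma}

The main theorem follows by summing over the iterations, which we do in Appendix \ref{app:main}.

\begin{theorem}[Convergence Analysis]\label{thm:main}
Let Assumption \ref{as:smooth} hold, run Alg.~\ref{alg} for $K$ iterations, and put
\[
B:=\frac{D(\theta_0,\pi_0)}{(1-\gamma)K}+\frac{4\alpha L_q^2}{1-\gamma}+\frac{\omega(\eapp)}{(1-\gamma)^2}.
\]
Then
\begin{subequations}
\begin{align}
\frac1K\sum_{k=0}^{K-1}\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty&\le2\eapp+2\gamma B\qquad\text{on every sample path},\label{eq:main-a}\\
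\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla\hL(\theta_k)\|^2\big]&\le\frac{2\,\E[\hL(\theta_K)-\hL(\theta_0)]}{\alpha K}+4MB.\label{eq:main-b}
\end{align}
\end{subequations}
In particular, let $\alpha=\alpha_0K^{-1/2}$ with $\alpha_0>0$. The bound \eqref{eq:main-a} is $\cO(K^{-1/2})+\cO(\eapp)$. If $\hL$ is bounded above, as it is under Assumption \ref{as:bounded}, the bound \eqref{eq:main-b} is at most $\cO(K^{-1/2})+\cO(\min\{\eapp,\eapp^2\})$.
\end{theorem}

{\bf Remark (hypotheses).} The statement of \cite[Theorem 2]{source} lists only ergodicity and Assumption \ref{as:smooth}. Its proof also uses Assumption \ref{as:bounded}, through the constant $C_v$, to bound $\hL$ from above. Without some such condition the gradient rate is false. Take $\cS=\{0,1\}$, $U=0$, $r(s,a;\theta)=\theta s$, $P(1|s,a)=2/3$ and $\hP(1|s,a)=1/3$. Both listed hypotheses hold, yet $\nabla\hL(\theta)=\gamma/(3(1-\gamma))$ for every $\theta$. Theorem \ref{thm:main} thus assumes strictly less than the original proof does.

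{\bf Remark (sharpness).} The order $\eapp^2$ in Theorem \ref{thm:main} cannot be improved. Take one state, actions $a=\pm1$, a uniform expert, $U=0$ and $r(a;\theta)=a\theta$. Then $\hL(\theta)=-\log(2\cosh\theta)/(1-\gamma)\le0$. Choose $\hQ_k(a)=Q^{\pi_k}_{\theta_k}(a)+a\eapp$. The shifted sequence $\theta_k+\eapp$ is a run of Alg.~\ref{alg} with exact evaluation. By Theorem \ref{thm:main}, $\E[\tanh^2(\theta_k+\eapp)]\to0$ as $K\to\infty$, where $k$ is uniform on $\{0,\dots,K-1\}$. So $\theta_k\to-\eapp$ in probability, and the left side of \eqref{eq:main-b} tends to $\tanh^2(\eapp)/(1-\gamma)^2$.

\medskip
For linear rewards, stationarity implies optimality. The proof is in Appendix \ref{app:opt}.

\begin{theorem}[Optimality Guarantee]\label{thm:opt}
If $r(s,a;\theta)=\phi(s,a)^\top\theta$, then every stationary point $\tilde\theta$ of $\hL$ maximizes $\hL$ over $\R^d$. Under the sampling conditions of Theorem \ref{thm:stat}, with probability greater than $1-\delta$, every stationary point $\tilde\theta\in\Theta$ satisfies $L(\theta)-L(\tilde\theta)\le\varepsilon$ for all $\theta\in\Theta$.
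\end{theorem}

\section{Conclusion}

We derived the convergence of Offline ML-IRL from one bound on an inexact soft policy iteration step. Because this bound is quadratic in the evaluation error, it serves both levels of the problem and makes a sensitivity analysis of the Markov chain unnecessary. One limitation, shared with \cite{source}, is the sampling model: evaluation errors are uniformly bounded, and each iteration draws fresh trajectories of infinite length. It would be useful to find an equally short proof for a critic that is accurate only on average.

\begin{thebibliography}{99}
\bibitem{source} S.~Zeng, C.~Li, A.~Garcia, and M.~Hong, ``When demonstrations meet generative world models: A maximum likelihood framework for offline inverse reinforcement learning,'' \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2302.07457.

\bibitem{online} S.~Zeng, C.~Li, A.~Garcia, and M.~Hong, ``Maximum-likelihood inverse reinforcement learning with finite-time guarantees,'' \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2210.01808.

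\bibitem{structural} S.~Zeng, M.~Hong, and A.~Garcia, ``Structural estimation of Markov decision processes in high-dimensional state space with finite-time guarantees,'' arXiv:2210.01282, 2022.

\bibitem{zhang} R.~Zhang, S.~Zeng, C.~Li, A.~Garcia, and M.~Hong, ``Understanding inverse reinforcement learning under overparameterization: Non-asymptotic analysis and global optimality,'' arXiv:2503.17865, 2025.

\bibitem{renard} T.~Renard, A.~Schlaginhaufen, T.~Ni, and M.~Kamgarpour, ``Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm,'' arXiv:2403.16829, 2024.

\bibitem{trro} Y.~Chen, M.~Zou, \emph{et al.}, ``Trust region reward optimization and proximal inverse reward optimization algorithm,'' \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2509.23135.

\bibitem{fast} A.~Schlaginhaufen and M.~Kamgarpour, ``Fast rates for inverse reinforcement learning,'' arXiv:2605.14599, 2026.

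\bibitem{ndp} D.~P.~Bertsekas and J.~N.~Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{geist} M.~Geist, B.~Scherrer, and O.~Pietquin, ``A theory of regularized Markov decision processes,'' \emph{International Conference on Machine Learning}, 2019.

\bibitem{cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi, ``Fast global convergence of natural policy gradient methods with entropy regularization,'' \emph{Operations Research}, 2022. arXiv:2007.06558.

\bibitem{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans, ``On the global convergence rates of softmax policy gradient methods,'' \emph{International Conference on Machine Learning}, 2020.

\bibitem{lu} M.~Lu, M.~Q.~Lin, M.~Chen, and S.~Vaswani, ``Last-iterate convergence for constrained MDPs: From dual descent to primal-dual,'' arXiv:2610.39524, 2026.

\bibitem{nesterov} Yu.~Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Mathematical Programming}, vol.~103, pp.~127--152, 2005.

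\bibitem{dgn} O.~Devolder, F.~Glineur, and Yu.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Mathematical Programming}, vol.~146, pp.~37--75, 2014.

\bibitem{gl} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~23, pp.~2341--2368, 2013.

\bibitem{weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J.~Weinberger, ``Inequalities for the $L_1$ deviation of the empirical distribution,'' Hewlett-Packard Labs, Tech. Rep., 2003.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Related work}\label{app:related}

{\bf Single-loop IRL.} The closest proofs are those of \cite{source} and its online predecessors \cite{online,structural}. We keep their idea of tracking a moving optimum by a contraction with a drift term. The representation $\hL=\min_\pi F(\cdot,\pi)$ also comes from \cite{source}, where it is used only for the optimality guarantee.

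In \cite{zhang}, the analysis is extended to neural rewards and critics, still under ergodicity. In \cite{renard}, a bound on the value gap is combined with an online regret bound. That argument treats linear rewards under a distribution mismatch assumption, and it bounds the suboptimality of the expert rather than the gradient. The same paper uses a Lipschitz bound for feature expectations that needs no mixing. Such a bound could remove ergodicity from the proof in \cite{source}, but it would leave all the steps of that proof in place. In \cite{trro}, the likelihood is bounded below by its frozen-policy version, with an error linear in the change of reward. Our proof needs the quadratic error in \eqref{eq:quadratic}. Statistical rates for finite-horizon IRL, a separate question, are studied in \cite{fast}.

{\bf Approximate policy iteration.} The monotonicity argument in Lemma \ref{lem:step} is classical \cite{ndp}. Regularized versions appear in \cite{geist,cen}, and \cite{source} imports one from \cite{structural} whose error is linear in $\xi$. The quadratic bound on the divergence between two softmax distributions is also known; see \cite{mei}, and \cite[Proposition 6]{lu} for a closely related derivation from Hoeffding's lemma. For optimal $\pi$, the quadratic bound in Lemma \ref{lem:step} also follows from the soft suboptimality identity of \cite{mei}.

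{\bf Inexact gradient methods.} The smoothing effect of entropy on a maximum is familiar from \cite{nesterov}. Describing an approximate inner solution by two quadratic bounds, and comparing them to control the gradient error, is the inexact oracle technique of \cite{dgn}. The final telescoping sum is standard \cite{gl}. Our contribution is the observation that Lemma \ref{lem:step} provides both the tracking recursion and such an oracle. The proof of Theorem \ref{thm:stat} condenses the one in \cite{source}, with the union bound of \cite{weissman} as its concentration step.

\section{Auxiliary lemmas}\label{app:aux}

We use Hoeffding's lemma \cite{hoeffding}: a random variable $Z$ with values in $[-\xi,\xi]$ satisfies $\log\E e^Z-\E Z\le\xi^2/2$.

\begin{lemma}\label{lem:softmax}
Let $x,y\in\R^{\cA}$ satisfy $\|x-y\|_\infty\le\xi$, and let $p=\sigma(y)$. Then
\begin{subequations}
\begin{align}
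\|\log\sigma(x)-\log\sigma(y)\|_\infty&\le2\xi,\label{eq:logsoft}\\
\lse(x)-\langle p,x\rangle-\cH(p)&\le\omega(\xi).\label{eq:greedy}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $Z:=x_a-y_a$ with $a\sim p$. Then $\lse(x)-\lse(y)=\log\E e^Z\in[-\xi,\xi]$, which gives \eqref{eq:logsoft}. Since $\cH(p)=\lse(y)-\langle p,y\rangle$, the left side of \eqref{eq:greedy} equals $\log\E e^Z-\E Z$. This is at most $2\xi$ because $|Z|\le\xi$, and at most $\xi^2/2$ by Hoeffding's lemma.
\end{proof}

\begin{lemma}\label{lem:frozen}
Under Assumption \ref{as:smooth}, for all $\theta,u$ and $\pi$,
\begin{subequations}
\begin{gather}
\|Q_{\theta+u}-Q_\theta\|_\infty\le L_q\|u\|,\qquad D(\theta+u,\pi)\le D(\theta,\pi)+2L_q\|u\|,\label{eq:lip}\\
\big|F(\theta+u,\pi)-F(\theta,\pi)-\langle\nabla_\theta F(\theta,\pi),u\rangle\big|\le\frac{L_g}{1-\gamma}\|u\|^2.\label{eq:taylor}
\end{gather}
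\end{subequations}
Moreover, $\|g_k\|\le2L_q$ and $\E_k[g_k]=\nabla_\theta F(\theta_k,\pi_{k+1})$.
\end{lemma}

\begin{proof}
For fixed $\pi$, the law of the trajectory does not depend on $\theta$. So $V^\pi_\theta(s)$ is a constant plus a fixed nonnegative combination of the finitely many functions $r(s',a';\theta)$, with total weight $1/(1-\gamma)$. The same is true of the expert term in $F$.

It follows that $V^\pi_\theta(s)$ is $L_q$-Lipschitz in $\theta$, and hence so is $V_\theta(s)=\max_\pi V^\pi_\theta(s)$. Together with $L_r+\gamma L_q=L_q$, this gives \eqref{eq:lip}. It also follows that $\nabla_\theta F(\cdot,\pi)$ is $2L_g/(1-\gamma)$-Lipschitz, which gives \eqref{eq:taylor}. Finally, $\|h\|\le L_q$, and differentiating the two combinations term by term gives the formula for $\E_k[g_k]$.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{proof}
Write $V:=V^\pi_\theta$, $T^+:=T^{\sigma(q)}_\theta$ and $w:=\omega(\xi)/(1-\gamma)$. Then
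\begin{equation}\label{eq:sub}
T^+(V-w)=T^+V-\gamma w\overset{(i)}{\ge}T_\theta V-w\overset{(ii)}{\ge}V-w,
\end{equation}
where (i) is \eqref{eq:greedy} with $x=Q^\pi_\theta(s,\cdot)$ and $y=q(s,\cdot)$, and (ii) holds because $T_\theta V\ge T^\pi_\theta V=V$ by \eqref{eq:gibbs}. By \eqref{eq:sub} and monotonicity, the iterates of $T^+$ started at $V-w$ increase to the fixed point $V^{\sigma(q)}_\theta$. The limit dominates the first iterate, so
\[
V^{\sigma(q)}_\theta\ge T_\theta V-w\ge T_\theta\big(V_\theta-D(\theta,\pi)\big)-w=V_\theta-\gamma D(\theta,\pi)-w .
\]
Since also $V^{\sigma(q)}_\theta\le V_\theta$, the claim follows.
\end{proof}

\section{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}

\begin{proof}
Apply Lemma \ref{lem:step} at the parameter $\theta+u$, with its optimal policy $\pi_{\theta+u}$ and with $q=Q_\theta$. That policy has gap zero and Q-function $Q_{\theta+u}$, so \eqref{eq:lip} lets us take $\xi=L_q\|u\|$. Since $\sigma(q)=\pi_\theta$, we get
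\begin{equation}\label{eq:quadratic}
D(\theta+u,\pi_\theta)\le\frac{L_q^2\|u\|^2}{2(1-\gamma)}.
\end{equation}
Put $v:=\nabla_\theta F(\theta,\pi_\theta)$. For any policy $\pi$, the two sides of \eqref{eq:gap} at $\theta+u$ yield
\begin{align}
\hL(\theta+u)&\ge F(\theta+u,\pi_\theta)-D(\theta+u,\pi_\theta)\overset{(i)}{\ge}\hL(\theta)+\langle v,u\rangle-\tfrac M2\|u\|^2,\label{eq:below}\\
\hL(\theta+u)&\le F(\theta+u,\pi)\overset{(ii)}{\le}\hL(\theta)+D(\theta,\pi)+\langle\nabla_\theta F(\theta,\pi),u\rangle+\tfrac M2\|u\|^2,\label{eq:above}
\end{align}
where (i) uses \eqref{eq:taylor} and \eqref{eq:quadratic}, and (ii) uses \eqref{eq:taylor} and \eqref{eq:gap} at $\theta$.

For $\pi=\pi_\theta$, these bounds say that $|\hL(\theta+u)-\hL(\theta)-\langle v,u\rangle|\le\frac M2\|u\|^2$. So $\hL$ is differentiable with $\nabla\hL(\theta)=v$, and \eqref{eq:below} is \eqref{eq:ascent}. For general $\pi$, comparing the two bounds gives
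\[
\langle v-\nabla_\theta F(\theta,\pi),u\rangle\le D(\theta,\pi)+M\|u\|^2 .
\]
Take $u=v/(2M)$ and multiply by $2M$ to obtain \eqref{eq:align}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $D_k:=D(\theta_k,\pi_k)$ and
\[
b:=\frac{4\alpha L_q^2}{1-\gamma}+\frac{\omega(\eapp)}{(1-\gamma)^2},\qquad b_k:=\gamma^kD_0+b,\qquad\text{so that}\quad\frac1K\sum_{k=0}^{K-1}b_k\le B .
\]
On every sample path,
\[
D_{k+1}\overset{(i)}{\le}D(\theta_k,\pi_{k+1})+4\alpha L_q^2\overset{(ii)}{\le}\gamma D_k+(1-\gamma)b,
\]
where (i) uses \eqref{eq:lip} and $\|g_k\|\le2L_q$, and (ii) is Lemma \ref{lem:step} with $q=\hQ_k$. Since $\gamma b_k+(1-\gamma)b=b_{k+1}\le b_k$, induction gives
\begin{equation}\label{eq:track}
D_k\le b_k\qquad\text{and}\qquad D(\theta_k,\pi_{k+1})+4\alpha L_q^2\le b_k .
\end{equation}

{\bf The policy estimates.} We have $Q_{\theta_k}-Q^{\pi_k}_{\theta_k}=\gamma\hP(V_{\theta_k}-V^{\pi_k}_{\theta_k})$, so $\|\hQ_k-Q_{\theta_k}\|_\infty\le\eapp+\gamma b_k$. By \eqref{eq:logsoft},
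\[
\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty\le2\eapp+2\gamma b_k .
\]
Averaging over $k$ proves \eqref{eq:main-a}.

{\bf The reward parameters.} We have
\begin{align*}
\E_k[\hL(\theta_{k+1})]-\hL(\theta_k)
&\overset{(i)}{\ge}\alpha\langle\nabla\hL(\theta_k),\nabla_\theta F(\theta_k,\pi_{k+1})\rangle-2M\alpha^2L_q^2\\
&\overset{(ii)}{\ge}\frac\alpha2\|\nabla\hL(\theta_k)\|^2-2\alpha M\big(D(\theta_k,\pi_{k+1})+\alpha L_q^2\big)\\
&\overset{(iii)}{\ge}\frac\alpha2\|\nabla\hL(\theta_k)\|^2-2\alpha Mb_k,
\end{align*}
where (i) combines \eqref{eq:ascent} for $u=\alpha g_k$ with Lemma \ref{lem:frozen}, (ii) is \eqref{eq:align}, and (iii) is \eqref{eq:track}. All terms are integrable because $\|\theta_k-\theta_0\|\le2\alpha L_qk$. Take expectations, sum over $k$ and divide by $\alpha K/2$. This proves \eqref{eq:main-b}.

For $\alpha=\alpha_0K^{-1/2}$ we have $B=\cO(K^{-1/2})+\cO(\omega(\eapp))$ and $\alpha K=\alpha_0K^{1/2}$, which gives the stated rates. Finally, entropy is nonnegative, so Assumption \ref{as:bounded} implies $\hL\le2(C_r+C_u)/(1-\gamma)$.
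\end{proof}

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

\begin{proof}
Put $m:=|\cS^{\rm E}|$ and $x:=(1-\gamma)\varepsilon/(2\gamma C_v)$. The hypothesis on $N$ reads $Nx^2\ge m(1+\sqrt\ell)^2$. We first show that, with probability greater than $1-\delta$,
\begin{equation}\label{eq:model}
\|\hP(\cdot|s,a)-P(\cdot|s,a)\|_1\le x\qquad\text{for all }(s,a)\in\Omega .
\end{equation}
For $(s,a)\in\Omega$, both distributions are supported on $\cS^{\rm E}$, so they coincide if $m=1$. Let $m\ge2$. Then $\ell\ge\log2$, and
\[
Nx^2\ge m(1+2\sqrt\ell)+m\ell>2m\log2+2\ell .
\]
The distance in \eqref{eq:model} equals $2\max_{Y\subseteq\cS^{\rm E}}\big(\hP(Y|s,a)-P(Y|s,a)\big)$. By Hoeffding's inequality \cite{hoeffding}, a frequency over $n$ independent trials exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. Apply this with $t=x/2$ to every $Y$ and every $(s,a)\in\Omega$. The probability that \eqref{eq:model} fails is then at most $|\Omega|\,2^me^{-Nx^2/2}<|\Omega|e^{-\ell}=\delta$.

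Next, along an expert trajectory, \eqref{eq:optimal} gives
\[
\log\pi_\theta(a_t|s_t)=(r_\theta+U)(s_t,a_t)+\big[\gamma V_\theta(s_{t+1})-V_\theta(s_t)\big]+\gamma\big[(\hP V_\theta)(s_t,a_t)-V_\theta(s_{t+1})\big].
\]
Multiply by $\gamma^t$, sum over $t$ and take expectations. The first bracket telescopes to $-V_\theta(s_0)$, so
\[
L(\theta)-\hL(\theta)=\E_{\tau\sim(\eta,\pi^{\rm E},P)}\Big[\sum_{t\ge0}\gamma^{t+1}\big((\hP-P)V_\theta\big)(s_t,a_t)\Big].
\]
For $\theta\in\Theta$ we have $\|V_\theta\|_\infty\le C_v$, because $0\le\cH\le\log|\cA|$. On the event \eqref{eq:model}, therefore, $|L-\hL|\le\gamma C_vx/(1-\gamma)=\varepsilon/2$ throughout $\Theta$. Hence $L(\theta)-L(\hat\theta)\le\hL(\theta)-\hL(\hat\theta)+\varepsilon\le\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\begin{proof}
A linear reward satisfies Assumption \ref{as:smooth}. The function $F(\cdot,\pi_{\tilde\theta})$ is affine, and by Appendix \ref{app:ascent} its gradient is $\nabla\hL(\tilde\theta)=0$. So it is constant, and \eqref{eq:gap} gives
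\[
\hL(\theta)\le F(\theta,\pi_{\tilde\theta})=F(\tilde\theta,\pi_{\tilde\theta})=\hL(\tilde\theta)\qquad\text{for all }\theta\in\R^d .
\]
The second assertion is Theorem \ref{thm:stat} with $\hat\theta=\tilde\theta$.
\end{proof}

\end{document}
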